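\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\am}{am}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact Density Compensation on a Spiral at the Nyquist Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

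\begin{document}
\maketitle

\begin{abstract}
Spiral scans in magnetic resonance imaging are commonly reconstructed by convolutional gridding, in which the data are multiplied by density compensation factors and one non-uniform FFT is applied. Spirals finer than the Nyquist pitch are known to generate Fourier frames, but gridding needs a tight one. For functions supported in a disc, and for any number of interleaves, we construct a spiral whose pitch tends to the Nyquist value and which carries a tight continuous Fourier frame. The curve and its positive weight are given in closed form by Bessel functions and an elliptic integral. Gridding on this spiral converges in $L^2$ at the rate of the truncated Fourier integral, up to a superalgebraically small term. It uses asymptotically the sample count and path length of Cartesian sampling, and no outward spiral that carries a frame is asymptotically shorter. On the Archimedean spiral, in contrast, gridding with density compensation of bounded bandwidth and polynomial growth can converge (weakly, on smooth functions) if and only if the pitch is at most half the Nyquist value. For functions supported away from the boundary of the disc, smooth Fourier filters and edge detectors carry over to the new spiral unchanged.
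\end{abstract}

\section{Introduction}
\label{sec:intro}
A magnetic resonance imaging (MRI) scanner measures the Fourier transform of an image along curves, and the duration of the scan grows with their length. Spirals are a standard choice for fast imaging. The distance between neighboring turns, called the {\em pitch}, is set by the Nyquist rule: it is the reciprocal of the diameter of the field of view. We take the field of view to be a disc of diameter one, so that the Nyquist pitch is one.

The usual direct reconstruction is {\em convolutional gridding}, \cite{Jackson,OSullivan}. Each sample is multiplied by a {\em density compensation factor} (DCF), and the resulting exponential sum is evaluated by the non-uniform fast Fourier transform (NFFT), \cite{DR}. For spirals the DCFs are obtained from a Jacobian, \cite{Hoge}, or from an iteration, \cite{Pipe}. Gelb and Song, \cite{GS}, related gridding to Fourier frame approximation in one dimension. They observed that it need not converge as data are added, and proposed replacing the diagonal matrix of DCFs by a banded one. Two-dimensional developments of their approach appear in \cite{MGMR,SDG}. Part of their motivation was the theorem of Benedetto and Wu, \cite{BW}, that Archimedean spirals of pitch less than one generate Fourier frames. Jaming, Negreira and Romero, \cite{JNR}, later proved that the value one is sharp.

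These frame theorems, and the weighted versions in \cite{AGH}, guarantee that the image can be recovered by inverting a frame operator. Gridding performs no inversion, so they do not decide whether it converges. Work on gridding itself points to a cost. Kircheis and Potts, \cite{KP}, obtain DCFs that are exact for trigonometric polynomials by solving a linear system, with twofold oversampling in each coordinate. Wind-Andersen, \cite{WA}, identifies errors on perturbed lattices that no reweighting removes. We ask whether gridding can converge on a spiral without oversampling.

The answer depends on the spiral. On an Archimedean spiral, with DCF matrices of bounded bandwidth and polynomial growth, we show that weak convergence on smooth functions can be achieved if and only if the pitch is at most $1/2$ (Theorems \ref{thm:barrier} and \ref{thm:half}). The negative statement covers all nonnegative diagonal DCFs. It allows arbitrarily dense samples along the curve and in any fixed central disc.

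Our main result is that a different spiral removes this factor of two. In the case of a single interleaf it is
\begin{equation}
\label{eq:intro}
\theta=\frac{K'}{K}\log r+\frac{\pi}{2K}\int_0^{\Phi(r)}\frac{ds}{\sqrt{1-k^2\sin^2 s}},
\qquad \Phi(r)=2\arg\bigl(J_0(\pi r)+iJ_1(\pi r)\bigr),
\end{equation}
where $k\in(0,1)$ is arbitrary and $K,K'$ are the corresponding complete elliptic integrals. The curve winds logarithmically into the origin, with finite length, and its pitch is $1+O(1/r)$ at infinity. Theorem \ref{thm:main} states that every square integrable $f$ supported in the field of view satisfies
\begin{equation}
\label{eq:intro2}
\int|f|^2\,dx=\frac2K\int_0^\infty
\frac{|\hat f(re^{i\theta(r)})|^2\,dr}{\bigl(J_0(\pi r)^2+J_1(\pi r)^2\bigr)\sqrt{1-k^2\sin^2\Phi(r)}}.
\end{equation}
To our knowledge, no spiral of Nyquist pitch was previously known to carry a tight Fourier frame. For each resolution $n$ we then choose at most $\pi n^2+O(n^{5/3})$ points on the curve, with explicit DCFs. The gridding error is bounded by a constant times the error of truncating the Fourier integral at radius $n$, plus a term smaller than every power of $1/n$ (Theorem \ref{thm:conv}). Finally, no outward spiral that carries a frame, tight or not, is asymptotically shorter (Theorem \ref{thm:length}).

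The construction builds on classical one-dimensional results. Quadrature at Bessel zeros, \cite{FO}, integrates radial band-limited functions exactly, and so gives exact weights on concentric circles. The associated Hilbert spaces of entire functions are due to de Branges, \cite{dB}; see also \cite{HV}. Quadrature on the level sets of an inner function goes back to de Branges and to Clark, \cite{Clark}, and rules on diameters were used to build grids in a disc in \cite{BKM}. A spiral poses a further difficulty. As a line through the origin turns, its nodes must move outward on both sides, whereas the nodes of de Branges' one-parameter family all move in the same direction. We therefore multiply the Bessel inner function by an elliptic function of $\log z$, whose singularity at the origin supplies new nodes to both half-lines.

Section \ref{sec:gridding} reduces the convergence of gridding to the existence of an exact measure and settles the Archimedean case. Section \ref{sec:tight} constructs the new spiral, discretizes it, and proves that its length is optimal. Section \ref{sec:edge} treats filtering and edge detection, and Section \ref{sec:conclusion} describes what remains open.

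\section{Convolutional Gridding on Spirals}
\label{sec:gridding}
\subsection{Gridding Schemes and Exact Measures}

Let $\Omega=\{x\in\bR^2:|x|<1/2\}$. We extend $f\in L^2(\Omega)$ by zero, denote its norm by $\|f\|$, and write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. We identify $\bR^2$ with $\bC$. An {\em outward spiral} with $L\ge1$ interleaves is a set
\begin{equation*}
\cS_L(\phi)=\{0\}\cup\{re^{i\theta}: r>0,\ L\theta\equiv\phi(r) \pmod{2\pi}\},
\end{equation*}
where $\phi:(0,\infty)\to\bR$ is continuous. The Archimedean spiral of pitch $h$ has $\phi(r)=2\pi r/h$. Its length inside the disc $|\xi|\le\rho$ is $\pi\rho^2/h+O(\rho)$.

A {\em gridding scheme} on a closed set $X\subset\bR^2$ is a sequence of finite sums
\begin{equation}
\label{eq:scheme}
A_nf(x)=\sum_{j,j'}d_{jj'}\,\hat f(\lambda_{j'})\,e^{2\pi i\lambda_j\cdot x},\qquad x\in\Omega,
\end{equation}
where the nodes $\lambda_j\in X$ and the complex matrix $(d_{jj'})$ may depend on $n$. Traditional gridding uses a diagonal matrix, and the method of \cite{GS} uses a banded one. The window function and the FFT serve to evaluate such a sum to a prescribed tolerance, so we analyze the sum itself.

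\begin{defn}
\label{def:regular}
A scheme is {\em consistent} if $\langle A_nf,g\rangle\to\langle f,g\rangle$ for all $f,g\in C_c^\infty(\Omega)$. It is {\em regular} if there are constants $b,p,C$, independent of $n$, such that
\begin{enumerate}[(i)]
\item $d_{jj'}=0$ whenever $|\lambda_j-\lambda_{j'}|>b$;
\item $\sum_{j,j'}|d_{jj'}|(1+|\lambda_j|)^{-p}\le C$.
\end{enumerate}
\end{defn}

These two conditions are what we mean by bounded bandwidth and polynomial growth.

For $d=1,2$, let $\cP_d$ consist of the Fourier transforms of smooth functions with compact support in the open unit ball of $\bR^d$. These classes are closed under complex conjugation and multiplication by polynomials. We use three standard facts.
\begin{enumerate}[(P1)]
\item Each $F\in\cP_1$ is entire, and $|F(z)|\le C_p(1+|z|)^{-p}e^{2\pi|\Im z|}$ for every $p$.
\item The restriction of $F\in\cP_2$ to a line through the origin belongs to $\cP_1$.
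\item If $G\in\cP_1$ is even, then $G(|\xi|)\in\cP_2$.
\end{enumerate}
The second is the projection slice theorem. The third follows from the Paley--Wiener--Schwartz theorem and the inequality $|\Im\sqrt{\zeta_1^2+\zeta_2^2}|\le|\Im\zeta|$ on $\bC^2$.

\begin{defn}
A complex Radon measure $\mu$ on $\bR^2$ is {\em exact} if $\int(1+|\xi|)^{-p}d|\mu|<\infty$ for some $p$, and $\int F\,d\mu=\int F\,d\xi$ for all $F\in\cP_2$.
\end{defn}

The next proposition shows that a band of fixed width gives no advantage as far as consistency is concerned.

\begin{prop}
\label{prop:exact}
A closed set $X$ admits a consistent regular scheme if and only if it supports an exact measure. In that case the scheme can be taken diagonal. Moreover, every consistent diagonal scheme with nonnegative weights is regular.
\end{prop}
\begin{proof}
Given a consistent regular scheme, put $\nu_n=\sum d_{jj'}\delta_{(\lambda_j,\lambda_{j'})}$. The measures $(1+|\xi|)^{-p}\nu_n(d\xi,d\zeta)$ have bounded total variation. A weak-$*$ limit point gives a measure $\nu$ of polynomial growth on $\{(\xi,\zeta)\in X^2:|\xi-\zeta|\le b\}$ such that
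\[
\iint \overline{\hat g(\xi)}\hat f(\zeta)\,d\nu=\langle f,g\rangle,\qquad f,g\in C_c^\infty(\Omega).
\]
Translating both $f$ and $g$ by a small vector $y$, we obtain
\[
\iint e^{2\pi iy\cdot(\xi-\zeta)}\,\overline{\hat g(\xi)}\hat f(\zeta)\,d\nu=\langle f,g\rangle .
\]
The left side is entire in $y$, so this holds for all $y$. Hence the image of $\overline{\hat g(\xi)}\hat f(\zeta)\nu$ under $(\xi,\zeta)\mapsto\xi-\zeta$ is $\langle f,g\rangle\delta_0$. The restriction $\mu$ of $\nu$ to the diagonal therefore satisfies
\begin{equation}
\label{eq:bilinear}
\int\hat f\,\overline{\hat g}\,d\mu=\langle f,g\rangle,\qquad f,g\in C_c^\infty(\Omega).
\end{equation}
Let $|x_0|<1$, and let $\psi$ be smooth and supported within distance $(1-|x_0|)/4$ of $x_0$. Take $f=\psi(\cdot+x_0/2)$ and let $g$ run through an approximate identity at $-x_0/2$. Dominated convergence gives $\int\hat\psi\,d\mu=\psi(0)=\int\hat\psi\,d\xi$. By a partition of unity, $\mu$ is exact.

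Conversely, an exact measure satisfies \eqref{eq:bilinear}, because $\hat f\,\overline{\hat g}\in\cP_2$. Divide $X\cap\{|\xi|\le n\}$ into finitely many Borel sets of diameter at most $1/n$. Choose a node in each, and use the measure of the set as its weight. This diagonal scheme is regular, and it is consistent by dominated convergence.

For the last assertion, fix $f_0\in C_c^\infty(\Omega)$ with $|\hat f_0|\ge1$ on the unit disc. The seminorms $\langle A_nf,f\rangle^{1/2}$ are pointwise bounded on the Fr\'echet space of smooth functions supported in $\operatorname{supp}f_0$. By uniform boundedness they are at most $C\|f\|_{C^q}$ for some $q$. Taking $f=e^{2\pi i\zeta\cdot x}f_0$ shows that the total weight within distance one of $\zeta$ is at most $C(1+|\zeta|)^{2q}$, which gives (ii).
\end{proof}

The same functions $e^{2\pi i\zeta\cdot x}f_0$ show that a positive measure with $\int|\hat f|^2d\mu\le C\|f\|^2$ on $L^2(\Omega)$ satisfies
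\begin{equation}
\label{eq:tb}
\sup_{\zeta\in\bR^2}\mu\{\xi:|\xi-\zeta|\le1\}<\infty .
\end{equation}

\subsection{The Archimedean Spiral}

We need the following theorem of Levinson, \cite[Chapter VII]{Koosis}. {\em If $u$ is a finite complex measure on $\bR$ whose Fourier transform vanishes on an interval, and if}
\[
\int_1^\infty x^{-2}\log|u|\bigl((x,\infty)\bigr)\,dx=-\infty,
\]
{\em then $u=0$.}

\begin{thm}
\label{thm:barrier}
Let $L\ge1$, $h>1/2$ and $r_0>0$. Suppose that
\[
|\phi(r)-2\pi r/h-c_0|\le Ce^{-\omega(r)},\qquad r\ge r_0,
\]
where $c_0\in\bR$, and $\omega\ge0$ is nondecreasing with $\int_1^\infty\omega(r)r^{-2}dr=\infty$. Then no regular gridding scheme on $\cS_L(\phi)\cup\{|\xi|\le r_0\}$ is consistent. In particular, this holds for the Archimedean spiral of pitch $h$.
\end{thm}
\begin{proof}
Suppose otherwise. By Proposition \ref{prop:exact} the set supports an exact measure $\mu$. After a rotation we have $c_0=0$. Put $a=1/h<2$. Let $\nu_0$ and $\nu_1$ be the images on $(0,\infty)$ of $\mu$ and $e^{iL\arg\xi}\mu$ under $\xi\mapsto|\xi|$. Then $\nu_1=e^{i\phi}\nu_0$ on $(r_0,\infty)$. Define measures $u_0,u_1$ on $\bR$ by
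\begin{align*}
\int G\,du_0&=\int_0^\infty r^{2L}\bigl(G(r)+G(-r)\bigr)(d\nu_0-2\pi r\,dr),\\
\int G\,du_1&=\int_0^\infty r^{2L}\bigl(G(r)+(-1)^LG(-r)\bigr)\,d\nu_1 .
\end{align*}
If $G\in\cP_1$ and $r=|\xi|$, then by (P3) both
\[
r^{2L}\bigl(G(r)+G(-r)\bigr)\quad\text{and}\quad(\xi_1+i\xi_2)^L\,r^L\bigl(G(r)+(-1)^LG(-r)\bigr)
\]
belong to $\cP_2$, and the second has integral zero. Exactness thus shows that $\hat u_0$ and $\hat u_1$ vanish on $(-1,1)$. It follows that the Fourier transform of
\[
u=e^{-2\pi iax}u_1-u_0-2\pi x^{2L+1}dx
\]
vanishes on $(-1,1-a)\setminus\{0\}$. This set contains an interval because $a<2$. For $r>r_0$ we have
\begin{align}
du&=r^{2L}\bigl(e^{i\phi(r)-2\pi iar}-1\bigr)\,d\nu_0 &&\text{at } x=r,\label{eq:right}\\
du&=r^{2L}\Bigl[\bigl((-1)^Le^{i\phi(r)+2\pi iar}-1\bigr)\,d\nu_0+4\pi r\,dr\Bigr] &&\text{at } x=-r.\label{eq:left}
\end{align}
Let $g$ be any Schwartz function with $\hat g$ supported in a sufficiently small neighborhood of zero. Then $gu$ is a finite measure whose Fourier transform vanishes on an interval. By \eqref{eq:right}, $|gu|((x,\infty))\le Ce^{-\omega(x)}$ for $x>r_0$. Levinson's theorem gives $gu=0$ for every such $g$, and so $u=0$.

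Now \eqref{eq:right} gives $e^{i\phi}\nu_0=e^{2\pi iar}\nu_0$ on $(r_0,\infty)$, and \eqref{eq:left} becomes
\[
\bigl(1-(-1)^Le^{4\pi iar}\bigr)\,d\nu_0=4\pi r\,dr,\qquad r>r_0.
\]
The factor on the left has zeros in $(r_0,\infty)$, and its reciprocal is not integrable near them. This contradicts the local finiteness of $\nu_0$.
\end{proof}

We next show that the threshold is sharp, including the endpoint.

\begin{thm}
\label{thm:half}
If $L\ge1$ and $0<h\le1/2$, the Archimedean spiral of pitch $h$ admits a consistent regular diagonal scheme, with weights that need not be positive.
\end{thm}
\begin{proof}
A line through the origin meets the spiral in a set containing $h\Lambda$, where
\[
\Lambda=\{a+j:j\ge0\}\cup\{-a'-j:j\ge0\},\qquad a,a'\in(0,1].
\]
If $a+a'<1$, replace $a$ by $a+1$. Then $t=(a+a')/2$ lies in $[1/2,1]$. We will find weights with $|w_\lambda|\le C(1+|\lambda|)$, uniformly in $a,a'$ and continuous in these parameters, such that
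\begin{equation}
\label{eq:halfrule}
\int F(x)|x|\,dx=\sum_{\lambda\in\Lambda}w_\lambda F(\lambda)
\end{equation}
whenever $F(x)=\int\psi(s)e^{2\pi isx}ds$ with $\psi\in C_c^\infty(-1/2,1/2)$. Since $h\le1/2$, this applies to $F=F_0(h\,\cdot)$ for every $F_0\in\cP_1$. By (P2), integration over the direction of the line then gives an exact measure on the spiral, and Proposition \ref{prop:exact} applies.

Let $\cE(F)=\int F|x|\,dx-\sum_\Lambda|\lambda|F(\lambda)$. Abel summation gives
\[
\cE(F)=\int\psi(s)\bigl(e_a(s)+e_{a'}(-s)\bigr)ds,\qquad
e_a(s)=-\frac1{2\pi i}\frac{d}{ds}\Bigl(\frac1{2\pi is}+\frac{e^{2\pi ias}}{1-e^{2\pi is}}\Bigr).
\]
The poles at $s=0$ cancel. Hence $\cE$ extends to a uniformly bounded functional on the space $PW$ of $L^2$ functions with spectrum in $[-1/2,1/2]$.

Put $y=z-(a-a')/2$ and $G(z)=1/\bigl(\Gamma(t-y)\Gamma(t+y)\bigr)$. This entire function is even in $y$ and has zero set $\Lambda$. By the reflection formula and Stirling's formula,
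\[
|G(z)|\asymp|y|^{1-2t}\,|\sin\pi(t-y)|,\qquad \Re y\ge0,\quad|y|\ge1/4,
\]
uniformly in $t$. Thus $G$ has type $\pi$ and is bounded on $\bR$, and $|G'(\lambda)|\ge c/(1+|\lambda|)$. By Bernstein's inequality, the functions $G_\lambda(z)=G(z)/(G'(\lambda)(z-\lambda))$ have norm at most $C(1+|\lambda|)$ in $PW$.

Integrate $F(\zeta)/(G(\zeta)(\zeta-z))$ over large squares whose vertical sides pass midway between nodes. The integrals tend to zero, since $|F(\zeta)|\le C_p(1+|\zeta|)^{-p}e^{\pi|\Im\zeta|}$. Hence $F=\sum F(\lambda)G_\lambda$, and the series converges in $PW$. This proves \eqref{eq:halfrule} with $w_\lambda=|\lambda|+\cE(G_\lambda)$.
\end{proof}

\begin{rem}
For $1/2<h<1$ the Archimedean spiral generates a frame, \cite{BW,JNR}, so its data determine $f$ stably. Theorem \ref{thm:barrier} shows that regular gridding nevertheless fails there. It also covers every variable density spiral that is Archimedean of pitch $h>1/2$ outside a disc.
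\end{rem}

\section{A Tight Fourier Frame at the Nyquist Pitch}
\label{sec:tight}
\subsection{The Spiral and Its Density Compensation}

Fix $L\ge1$ and a modulus $k\in(0,1)$. Constants in this section may depend on both. The properties of Bessel and elliptic functions that we use can be found in \cite[Chapters 10 and 22]{DLMF}.

Let $K$ and $K'$ be the complete elliptic integrals of the first kind for $k$ and $\sqrt{1-k^2}$, and put $\kappa=2K'/\pi$. Let $\vartheta=0$ for odd $L$ and $\vartheta=\pi/2$ for even $L$. For real $x$ define
\begin{gather*}
M(x)=J_0(\pi x)^2+J_1(\pi x)^2,\qquad \Phi(x)=2\arg\bigl(J_0(\pi x)+iJ_1(\pi x)\bigr),\\
\Delta(x)=\sqrt{1-k^2\sin^2(\Phi(x)+\vartheta)},
\end{gather*}
where $\Phi$ is continuous and $\Phi(0)=0$. Our spiral is $\cS_*=\cS_L(\phi_*)$, with
\begin{equation}
\label{eq:phi}
\phi_*(r)=\frac{K'}K\log r+\frac\pi{2K}\int_0^{\Phi(r)+\vartheta}\frac{ds}{\sqrt{1-k^2\sin^2s}} .
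\end{equation}
Its density compensation is the positive measure $\mu_*$ given by
\begin{equation}
\label{eq:mu}
\int F\,d\mu_*=\frac2{KL}\sum_{l=0}^{L-1}\int_0^\infty F\bigl(re^{i(\phi_*(r)+2\pi l)/L}\bigr)\frac{dr}{M(r)\Delta(r)} .
\end{equation}

We begin with the Bessel factor. Set
\[
E(z)=J_0(\pi z)-iJ_1(\pi z),\qquad \Theta(z)=\frac{J_0(\pi z)+iJ_1(\pi z)}{E(z)},
\]
so that $\Theta=e^{i\Phi}$ and $\Theta/M=E^{-2}$ on $\bR$. If $j_m$ are the positive zeros of $J_0$, then
\[
\frac{J_1(z)}{J_0(z)}=\sum_{m\ge1}\Bigl(\frac1{j_m-z}-\frac1{j_m+z}\Bigr).
\]
This quotient has positive imaginary part for $\Im z>0$, and positive derivative on $\bR$ away from its poles. Since $J_0$ has only real zeros, none shared with $J_1$, it follows that $E\ne0$ and $|\Theta|\le1$ for $\Im z\ge0$. The large argument expansions of $J_0$ and $J_1$ then give
\begin{gather}
|E(z)|\ge c(1+|z|)^{-1/2}e^{\pi\Im z},\qquad \Im z\ge0,\label{eq:E}\\
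\Phi(r)=2\pi r+O(1),\qquad M(r)=\frac{2}{\pi^2r}\bigl(1+O(1/r)\bigr),\qquad r\to\infty.\label{eq:asym}
\end{gather}
From $J_0'=-J_1$ and $J_1'(z)=J_0(z)-J_1(z)/z$ we obtain
\begin{equation}
\label{eq:ode}
\Phi'=2\pi-\frac{\sin\Phi}{r},\qquad \frac{M'}M=-\frac{1-\cos\Phi}r .
\end{equation}
Because $\tan(\Phi(r)/2)=J_1(\pi r)/J_0(\pi r)$, we have $\Phi'>0$ away from the poles of this quotient. At the poles $\Phi'=2\pi$. As $\Phi'\to2\pi$ at infinity, $\Phi'$ lies between two positive constants.

Part (ii) of the next lemma is a known identity for de Branges' homogeneous spaces, \cite{dB,HV}. We include its short proof.

\begin{lem}
\label{lem:bessel}
Let $F\in\cP_1$.
\begin{enumerate}[\rm(i)]
\item If $W$ is bounded and holomorphic for $\Im z>0$, and continuous up to $\bR\setminus\{0\}$, then $\int_\bR F\,\Theta W M^{-1}dx=0$.
\item $\int_\bR FM^{-1}dx=\frac{\pi^2}2\int_\bR F(x)|x|\,dx$.
\end{enumerate}
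\end{lem}
\begin{proof}
The integrand in (i) is $FW/E^2$. By (P1) and \eqref{eq:E}, it is $O((1+|z|)^{-2})$ in the upper half-plane. Cauchy's theorem applies, with a small indentation at the origin.

For (ii) we may assume that $F$ is real on $\bR$. Let $H_m=J_m+iY_m$ be the Hankel functions of the first kind, and put
\[
Q(z)=\pi z\,\frac{H_0(\pi z)-iH_1(\pi z)}{E(z)},\qquad 0\le\arg z\le\pi.
\]
This function is bounded near zero, and $|Q(z)|\le C(1+|z|)e^{-2\pi\Im z}$. Hence $\int_\bR FQ\,dx=0$. For $y>0$ we have
\[
J_1(y)Y_0(y)-J_0(y)Y_1(y)=\frac2{\pi y},\qquad H_0(e^{i\pi}y)=-\overline{H_0(y)},\qquad H_1(e^{i\pi}y)=\overline{H_1(y)}.
\]
The first identity gives $\Re Q(x)=\pi x-2/(\pi M(x))$ for $x>0$, and the other two give $Q(-x)=\overline{Q(x)}$. Taking the real part of $\int FQ\,dx=0$ proves (ii).
\end{proof}

We turn to the elliptic factor $U(u)=\cn u+i\sn u$. For real $u$ it equals $e^{i\am u}$, where $\am$ is the inverse of the elliptic integral in \eqref{eq:phi} and $\am'=\dn$.

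\begin{lem}
\label{lem:elliptic}
The function $U$ is holomorphic and bounded on the strip $0\le\Im u\le2K'$. It satisfies $U(u+2K)=-U(u)$, and $U(u+2iK')=-\overline{U(u)}$ for real $u$.
\end{lem}
\begin{proof}
A shift by $2K$ changes the signs of both $\sn$ and $\cn$, while a shift by $2iK'$ changes only that of $\cn$. The only possible poles in the strip are at $iK'+2K\bZ$. They are removable, because
\[
U(u+iK')=i\,\frac{1-\dn u}{k\sn u}
\]
and $\dn u=1$ at the simple zeros $u\in2K\bZ$ of $\sn$. Boundedness follows from periodicity.
\end{proof}

The key step is that every line through the origin meets $\cS_*$ in the nodes of an exact quadrature rule. The weights are the values of
\begin{equation}
\label{eq:v}
v(r)=\frac{4r}{\pi M(r)\bigl(r\Phi'(r)+\kappa\Delta(r)\bigr)} .
\end{equation}

\begin{prop}
\label{prop:line}
For every $\theta\in\bR$ and every $F\in\cP_1$,
\begin{equation}
\label{eq:line}
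\int_\bR F(x)|x|\,dx=\sum_{x\in\bR\setminus\{0\}:\ xe^{i\theta}\in\cS_*}v(|x|)F(x).
\end{equation}
\end{prop}
\begin{proof}
For $z\neq0$ with $0\le\arg z\le\pi$, define
\[
Z_\theta(z)=e^{i\vartheta}\,\Theta(z)\,U\Bigl(\kappa\log z-\frac{2KL\theta}\pi\Bigr).
\]
The argument of $U$ stays in the strip of Lemma \ref{lem:elliptic}. That lemma gives $Z_{\theta+\pi}=(-1)^LZ_\theta$. Since $\Phi$ is odd, it also gives $Z_\theta(-r)=-e^{2i\vartheta}\overline{Z_\theta(r)}$ for $r>0$. We chose $\vartheta$ so that $-e^{2i\vartheta}=(-1)^L$, and therefore
\begin{equation}
\label{eq:sym}
Z_\theta(-r)=\overline{Z_{\theta+\pi}(r)},\qquad r>0.
\end{equation}

For $r>0$ write $u=\kappa\log r-2KL\theta/\pi$. Then $Z_\theta(r)=e^{i\Xi_\theta(r)}$, where
\begin{equation}
\label{eq:Xi}
\Xi_\theta(r)=\vartheta+\Phi(r)+\am u,\qquad \Xi_\theta'(r)=\Phi'(r)+\frac{\kappa\dn u}r\asymp1+\frac1r .
\end{equation}
The function $\am$ is odd and increasing, with $\am(u+4K)=\am u+2\pi$. Thus $Z_\theta(r)=1$ if and only if
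\[
u\equiv-\int_0^{\Phi(r)+\vartheta}\frac{ds}{\sqrt{1-k^2\sin^2s}}\pmod{4K},
\]
which is the condition $L\theta\equiv\phi_*(r)\pmod{2\pi}$. At such a point $\dn u=\Delta(r)$. Together with \eqref{eq:sym}, this shows that the nodes in \eqref{eq:line} are exactly the real solutions of $Z_\theta(x)=1$, and that at each node
\begin{equation}
\label{eq:weight}
v(|x|)=\frac4{\pi M(x)|Z_\theta'(x)|}.
\end{equation}

We may assume that $F$ is real on $\bR$. Consider the $2\pi$-periodic function
\[
P(s)=\sum_{x\in\bR\setminus\{0\}:\ Z_\theta(x)=e^{is}}\frac{F(x)}{M(x)|Z_\theta'(x)|}.
\]
By \eqref{eq:sym} and \eqref{eq:Xi}, the phase of $Z_\theta$ maps each half-line diffeomorphically onto $\bR$. Uniformly in $s$ and $j\ge1$, there are boundedly many terms with $|x|\in[j,j+1]$, and boundedly many with $|x|\in[2^{-j},2^{1-j}]$. The former decay rapidly in $j$, and the latter are $O(2^{-j})$. So the series converges uniformly and $P$ is continuous.

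Changing variables on each half-line gives
\[
\int_0^{2\pi}P(s)e^{ims}ds=\int_\bR\frac{F\,Z_\theta^m}{M}\,dx,\qquad m\ge0.
\]
For $m\ge1$ the function $Z_\theta^m$ is $\Theta$ times a bounded holomorphic function, so the right side vanishes by Lemma \ref{lem:bessel}(i). Being real and continuous, $P$ is constant. Lemma \ref{lem:bessel}(ii) now yields
\[
P(0)=\frac1{2\pi}\int_\bR\frac FM\,dx=\frac\pi4\int_\bR F(x)|x|\,dx,
\]
which is \eqref{eq:line} in view of \eqref{eq:weight}.
\end{proof}

It is convenient to parametrize the interleaves by angle. We have
\begin{equation}
\label{eq:phiprime}
\phi_*'(r)=\frac\pi{2K}\,\frac{r\Phi'(r)+\kappa\Delta(r)}{r\Delta(r)}>0,\qquad
\phi_*(r)=2\pi r+\frac{K'}K\log r+O(1),\qquad r>0.
\end{equation}
Hence $\phi_*/L$ has a smooth increasing inverse $R:\bR\to(0,\infty)$. Put $\gamma_l(t)=R(t)e^{i(t+2\pi l/L)}$. Since $v\phi_*'=2/(KM\Delta)$, formula \eqref{eq:mu} reads
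\begin{equation}
\label{eq:mu2}
\int F\,d\mu_*=\sum_{l=0}^{L-1}\int_\bR F(\gamma_l(t))\,v(R(t))\,dt .
\end{equation}

\begin{thm}
\label{thm:main}
For every $L\ge1$ and $k\in(0,1)$, the positive measure $\mu_*$ on $\cS_*$ is exact. Every $f\in L^2(\Omega)$ satisfies
\begin{equation}
\label{eq:parseval}
\int|\hat f|^2d\mu_*=\|f\|^2,\qquad
f(x)=\lim_{\rho\to\infty}\int_{|\xi|\le\rho}\hat f(\xi)e^{2\pi i\xi\cdot x}\,d\mu_*(\xi),
\end{equation}
with convergence in $L^2(\Omega)$. Along any ray from the origin, consecutive points of $\cS_*$ near radius $r$ are at distance $1+O(1/r)$ as $r\to\infty$. The length of $\cS_*\cap\{|\xi|\le\rho\}$ is $\pi\rho^2+O(\rho)$.
\end{thm}
\begin{proof}
The measure has polynomial growth by \eqref{eq:asym}. For $F\in\cP_2$, (P2) and Proposition \ref{prop:line} give
\[
\int F\,d\xi=\int_0^\pi\!\!\int_\bR F(xe^{i\theta})|x|\,dx\,d\theta
=\int_0^{2\pi}\sum_{r>0:\ re^{i\theta}\in\cS_*}v(r)F(re^{i\theta})\,d\theta .
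\]
Each nonzero point of $\cS_*$ is $\gamma_l(t)$ for exactly one pair $(t,l)$ with $0\le l<L$. So the last expression is \eqref{eq:mu2}, and $\mu_*$ is exact.

Taking $F=|\hat f|^2$ proves the first identity in \eqref{eq:parseval} for $f\in C_c^\infty(\Omega)$. It extends by density, since convergence in $L^2(\Omega)$ implies uniform convergence of Fourier transforms. Thus $T:f\mapsto\hat f$ is an isometry from $L^2(\Omega)$ into $L^2(\mu_*)$, and the second identity follows from $T^*T=I$.

Between consecutive points on a ray, $\Xi_\theta$ increases by $2\pi$. By \eqref{eq:ode} and \eqref{eq:Xi} we have $\Xi_\theta'=2\pi+O(1/r)$, which gives the pitch. The length differs by at most $L\rho$ from
\begin{equation}
\label{eq:length}
\int_0^\rho r\phi_*'(r)\,dr=\rho\phi_*(\rho)-\int_0^\rho\phi_*(r)\,dr=\pi\rho^2+O(\rho),
\end{equation}
where we used \eqref{eq:phiprime}.
\end{proof}

\begin{rem}
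The center can be sampled more densely without losing exactness. Let $\Psi(x)=cx+2\sum_{j=1}^m\arctan(x/p_j)$ with $c\ge0$ and $p_j>0$. Then $\Psi$ is odd and nondecreasing, and $e^{i\Psi}$ extends to the function $e^{icz}\prod_j(p_j+iz)/(p_j-iz)$, which is bounded and holomorphic for $\Im z\ge0$. Replace $\Phi$ by $\Phi+\Psi$ in $\Delta$, $\phi_*$ and $v$, and keep $M$ unchanged. The proofs of \eqref{eq:line} and \eqref{eq:parseval} then apply with $Z_\theta$ multiplied by $e^{i\Psi}$.
\end{rem}

\begin{rem}
Other fields of view are also covered. Let $\Omega'$ be bounded, open and convex, with width $w(\theta)$ in the direction $\theta$. For $f\in C_c^\infty(\Omega')$, the function $x\mapsto|\hat f(xe^{i\theta}/w(\theta))|^2$ belongs to $\cP_1$. By Proposition \ref{prop:line}, the image of $w(\theta)^{-2}\mu_*$ under $re^{i\theta}\mapsto re^{i\theta}/w(\theta)$ satisfies \eqref{eq:parseval} on $L^2(\Omega')$.
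\end{rem}

\subsection{From the Tight Frame to Convolutional Gridding}

We now apply the trapezoidal rule to \eqref{eq:mu2}, in a variable that is close to arc length on the outer part of the spiral. Fix a smooth $\chi:\bR\to[0,1]$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-p})$ for every $p$.

\begin{algorithm}
\label{alg:main}
Let the resolution $n\ge2$ be an integer.
\begin{enumerate}
\item Put $S(t)=\int_0^t(R(s)+n^{2/3})\,ds$. The nodes are $\lambda_{j,l}=\gamma_l(t_j)$, where $S(t_j)=j$, $j\in\bZ$, and $0\le l<L$.
\item Assign the DCFs
\[
\alpha_j=\frac{v(R(t_j))}{R(t_j)+n^{2/3}}\;\chi\bigl(R(t_j)-n-\sqrt n\bigr)\,\chi\bigl(-t_j-\log^2n\bigr),
\]
and sample $\hat f$ at the finitely many nodes with $\alpha_j\ne0$.
\item Use the NFFT to evaluate
\begin{equation}
\label{eq:An}
A_nf(x)=\sum_{j,l}\alpha_j\,\hat f(\lambda_{j,l})\,e^{2\pi i\lambda_{j,l}\cdot x}.
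\end{equation}
\end{enumerate}
\end{algorithm}

The last cutoff in step 2 leaves only $O(\log^2n)$ of the turns inside the unit disc. To analyze the algorithm we first need bounds on the parametrization.

\begin{lem}
\label{lem:smooth}
Each derivative $R^{(q)}$, $q\ge1$, is bounded on $\bR$, and $R(t)\le e^{LKt/K'}$. Moreover, for $r\ge0$ and $q\ge0$,
\[
v(r)\le\min(Cr,\ r+C),\qquad |v^{(q)}(r)|\le C_q(1+r).
\]
\end{lem}
\begin{proof}
The functions $\Phi$ and $1/M$ are smooth on $\bR$. Induction in \eqref{eq:ode} shows that all derivatives of $\Phi$ of positive order are bounded, and that all derivatives of $1/M$ are $O(1+r)$. Both $\Phi'$ and $\Delta$ are bounded below. Hence $\Delta$ and $V=r/(r\Phi'+\kappa\Delta)$ are bounded on $[0,\infty)$, together with all their derivatives. Also $V\le Cr$, and $V=1/(2\pi)+O(1/r)$ at infinity. The bounds on $v$ and on the derivatives of $R$ follow from \eqref{eq:asym} and
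\[
v=\frac{4V}{\pi M},\qquad R'=\frac{2KL}\pi\,V(R)\Delta(R).
\]
The bound on $R$ follows from $\phi_*(r)\ge(K'/K)\log r$.
\end{proof}

We can now compare the point spread function of Algorithm \ref{alg:main} with that of $\mu_*$. Put $\chi_n(\xi)=\chi(|\xi|-n-\sqrt n)$.

\begin{prop}
\label{prop:psf}
Let $\sigma\in C^\infty(\bR^2)$ be bounded together with all its derivatives. Uniformly for $|x|\le1$,
\[
\sum_{j,l}\alpha_j\,\sigma(\lambda_{j,l}/n)\,e^{2\pi i\lambda_{j,l}\cdot x}
=\int\chi_n(\xi)\,\sigma(\xi/n)\,e^{2\pi i\xi\cdot x}d\mu_*(\xi)+O(n^{-\infty}).
\]
\end{prop}
\begin{proof}
Fix $l$ and let
\[
a(t)=v(R(t))\,\chi_n(\gamma_l(t))\,\sigma(\gamma_l(t)/n)\,\chi(-t-\log^2n).
\]
This function is supported in an interval of length $O(n)$ on which $R=O(n)$. By Lemma \ref{lem:smooth}, every derivative of $a$ and of $\gamma_l$ is $O(n)$ there, and $|\gamma_l'|\le R+C$. Poisson summation in the variable $S$ gives
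\[
\sum_j\frac{a(t_j)}{S'(t_j)}e^{2\pi ix\cdot\gamma_l(t_j)}=\sum_{m\in\bZ}\int a(t)e^{2\pi i\psi_m(t)}dt,\qquad \psi_m=mS+x\cdot\gamma_l .
\]
The terms with $m=0$, summed over $l$, give the integral in the statement. The only discrepancy comes from the cutoff $\chi(-t-\log^2n)$, and it is at most
\[
C\int_{-\infty}^{-\log^2n}e^{LKt/K'}dt=O(n^{-\infty}).
\]

For $m\ne0$ and large $n$, on the support of $a$ we have
\[
|\psi_m'|\ge|m|(R+n^{2/3})-R-C\ge\tfrac12|m|n^{2/3},\qquad |\psi_m^{(q)}|\le C_q|m|n\quad(q\ge2).
\]
Integrate by parts $q$ times. The new amplitude is a finite linear combination of terms
\[
a^{(q_0)}\,\psi_m^{(q_1)}\cdots\psi_m^{(q_s)}\,(\psi_m')^{-q-s},\qquad 0\le s\le q,\quad q_1,\dots,q_s\ge2.
\]
Each is bounded by $C_q\,n\,|m|^{-q}n^{s/3-2q/3}\le C_q|m|^{-q}n^{1-q/3}$. For $q\ge2$, the sum of the integrals over $m\neq0$ is thus $O(n^{2-q/3})$. Since $q$ is arbitrary, the result follows.
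\end{proof}

\begin{thm}
\label{thm:conv}
Algorithm \ref{alg:main} uses $N\le\pi n^2+Cn^{5/3}$ samples, all on $\cS_*\cap\{|\xi|\le n+\sqrt n+1\}$. For every $p$ and every $f\in L^2(\Omega)$,
\begin{equation}
\label{eq:error}
\|f-A_nf\|_{L^2(\Omega)}\le C\Bigl(\int_{|\xi|>n}|\hat f(\xi)|^2d\xi\Bigr)^{1/2}+C_p\,n^{-p}\|f\| .
\end{equation}
Adding an error vector $\boldsymbol e$ to the data changes the output by at most $(1+C_pn^{-p})\|\boldsymbol e\|_{\ell^2}$ in $L^2(\Omega)$. The constants are independent of $f$, $\boldsymbol e$ and $n$.
\end{thm}
\begin{proof}
If $\alpha_j\ne0$, then $t_j$ lies between $t_-=-1-\log^2n$ and $t_+=\phi_*(n+\sqrt n+1)/L=O(n)$. By \eqref{eq:length},
\[
N\le L\bigl(S(t_+)-S(t_-)+1\bigr)\le\int_0^{n+\sqrt n+1}r\phi_*'\,dr+Cn^{5/3}\le\pi n^2+Cn^{5/3}.
\]

Let $T$ be the isometry from the proof of Theorem \ref{thm:main}. Since $\Omega$ has diameter one, Proposition \ref{prop:psf} with $\sigma=1$ shows that
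\begin{equation}
\label{eq:op}
\|A_n-T^*\chi_nT\|_{L^2(\Omega)\to L^2(\Omega)}=O(n^{-\infty}).
\end{equation}
From $T^*T=I$ we obtain
\[
\|f-T^*\chi_nTf\|^2\le\int_{|\xi|>n+\sqrt n}|\hat f|^2d\mu_* .
\]
Choose $g\in C_c^\infty(\bR^2)$ equal to one on $\Omega$. Then $\hat f=\hat f*\hat g$, so $|\hat f|^2\le C|\hat f|^2*|\hat g|$. By \eqref{eq:tb}, the integral
\[
\int_{|\xi|>n+\sqrt n}|\hat g(\xi-\zeta)|\,d\mu_*(\xi)
\]
is bounded uniformly in $\zeta$, and it is $O(n^{-\infty})$ uniformly for $|\zeta|\le n$. Fubini's theorem gives \eqref{eq:error}.

Finally, let $D\boldsymbol e=\sum\sqrt{\alpha_j}\,e_{j,l}\,e^{2\pi i\lambda_{j,l}\cdot x}$, as a map from $\ell^2$ to $L^2(\Omega)$. Then $DD^*=A_n$, so $\|D\|\le1+O(n^{-\infty})$ by \eqref{eq:op}. Lemma \ref{lem:smooth} gives $\alpha_j\le1$ for large $n$, and the last assertion follows.
\end{proof}

\begin{rem}
The error in \eqref{eq:error} is $O(n^{-s})$ if the zero extension of $f$ lies in $H^s(\bR^2)$. It is $O(n^{-1/2})$ if that extension is bounded and of bounded variation. No linear system is solved: the nodes are found by inverting monotone functions of one variable. Evaluating \eqref{eq:An} on a grid of $O(n^2)$ points with NFFT tolerance $\epsilon$ takes $O(n^2\log n+n^2\log^2(1/\epsilon))$ operations. For comparison, the Cartesian Nyquist grid has asymptotically $\pi n^2$ points in the disc of radius $n$, on lines of total length asymptotically $\pi n^2$.
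\end{rem}

\subsection{Optimality of the Path Length}

Jaming, Negreira and Romero, \cite{JNR}, proved that the Nyquist pitch is necessary for asymptotically equispaced spirals with the arc length measure. We need a version for arbitrary outward spirals and arbitrary weights. The proof is a dimension count in the spirit of Landau, \cite{Landau}.

\begin{thm}
\label{thm:length}
Suppose that a positive measure $\mu$ on an outward spiral $\cS_L(\phi)$ satisfies
\[
c_1\|f\|^2\le\int|\hat f|^2d\mu\le c_2\|f\|^2,\qquad f\in L^2(\Omega),
\]
with $0<c_1\le c_2<\infty$. Then the length of $\cS_L(\phi)\cap\{|\xi|\le\rho\}$ is at least $(1-o(1))\pi\rho^2$ as $\rho\to\infty$.
\end{thm}
\begin{proof}
Fix $\epsilon\in(0,1/2)$. We will find an integer $\ell$ such that
\begin{equation}
\label{eq:var}
\Var_{[r,r+\ell]}\phi\ge2\pi(1-2\epsilon)\ell\qquad\text{for all large } r.
\end{equation}
The length of the spiral in the corresponding annulus is at least $r\Var_{[r,r+\ell]}\phi$. Summing over annuli and letting $\epsilon\to0$ then proves the theorem.

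Let $s=1/(1-\epsilon)$. Choose $g_1\in C_c^\infty(-1/2,1/2)$ with $\sum_j|g_1(x+j/s)|^2=s$. Choose a smooth $g_2$ of unit norm, with support so small that $g_1(x_1)g_2(x_2)$ is supported in $\Omega$. The translates $\hat g_1(\cdot-js)$ are orthonormal. Thus, for any finite sequence with $\sum|a_j|^2=1$,
\[
H(\xi)=\sum_ja_j\,\hat g_1(\xi_1-js)\,\hat g_2(\xi_2)
\]
is the Fourier transform of a unit vector in $L^2(\Omega)$. By the Cauchy--Schwarz inequality,
\[
|H(\xi)|^2+|\partial_1H(\xi)|^2\le CW(\xi),\qquad W(\xi)=\sum_j|a_j|^2\bigl(1+|\xi-(js,0)|\bigr)^{-4}.
\]
We use only indices with $r+b\le js\le r+\ell-b$, where $b\ge2$, and we put $\mathcal Q=[r+1,r+\ell-1]\times[-b,b]$. By \eqref{eq:tb},
\begin{equation}
\label{eq:tail}
\int W\,d\mu\le C,\qquad \int_{\bR^2\setminus\mathcal Q}|H|^2d\mu\le Cb^{-2}.
\end{equation}
Here and below $C$ depends only on $\epsilon$ and $c_2$. Given $b$, choose $\ell$ so that for every $r$ the number of these indices exceeds $(1-2\epsilon)\ell+1$. Let $\delta$ be the reciprocal of a positive integer.

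Suppose that $r$ is large and that the inequality in \eqref{eq:var} fails. Divide $[r,r+\ell]$ into cells $I$ of length $\delta$. The neighborhoods of radius $\pi\delta/\ell$ of the sets $\phi(I)$ in $\bR/2\pi\bZ$ have measures summing to less than $2\pi((1-2\epsilon)\ell+1)$. Some point therefore lies in fewer than $(1-2\epsilon)\ell+1$ of them. Rotating the spiral and $\mu$, we may assume that this point is zero. Call the corresponding cells marked. There are more indices than marked cells, so we can choose $(a_j)$ such that $H(\xi)=0$ whenever $\xi_1$ is the left endpoint of a marked cell.

If $r$ is large in terms of $b,\ell,\delta$ and $L$, then every $\xi\in\mathcal Q$ satisfies $|L\arg\xi|<\pi\delta/\ell$ and $0\le|\xi|-\xi_1\le\delta$. If $\xi$ also lies on the spiral, then $|\xi|$ belongs to a marked cell. So $\xi$ is within $2\delta$ of a vertical line on which $H$ vanishes, and $|H(\xi)|^2\le C\delta^2W(\xi)$. With \eqref{eq:tail} this gives
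\[
c_1\le\int|H|^2d\mu\le C(b^{-2}+\delta^2).
\]
This is impossible once $b$ is large and $\delta$ is small, which proves \eqref{eq:var}.
\end{proof}

Some restriction on the curves is necessary. General sampling trajectories can have arbitrarily small length per unit area if their frame bounds are not controlled, \cite{GRUV}.

\section{Applications to Filtering and Edge Detection}
\label{sec:edge}

Gelb and Song, \cite{GS}, point out that classical filters do not repair the error of a nonharmonic sum, and they use their banded method to detect edges. On $\cS_*$ both tasks reduce to their counterparts for the Fourier integral. Given a smooth $\sigma$ with compact support in $\{|\xi|<1\}$, define
\[
A_n^\sigma f(x)=\sum_{j,l}\alpha_j\,\sigma(\lambda_{j,l}/n)\,\hat f(\lambda_{j,l})\,e^{2\pi i\lambda_{j,l}\cdot x},
\]
with the nodes and DCFs of Algorithm \ref{alg:main}.

\begin{thm}
\label{thm:filter}
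Let $\sigma$ be as above, let $0<\epsilon<1/2$, and let $f\in L^1$ be supported in $\{|x|\le1/2-\epsilon\}$. For every $p$,
\[
\sup_{x\in\Omega}\Bigl|A_n^\sigma f(x)-\int\sigma(\xi/n)\hat f(\xi)e^{2\pi i\xi\cdot x}d\xi\Bigr|\le C n^{-p}\|f\|_{L^1},
\]
where $C$ is independent of $f$ and $n$.
\end{thm}
\begin{proof}
Both terms are convolutions with $f$, so it suffices to compare their kernels at points $|y|\le1-\epsilon$. Put $F(\xi)=\sigma(\xi/n)e^{2\pi i\xi\cdot y}$. Since $\chi_n=1$ on the support of $F$, Proposition \ref{prop:psf} reduces the claim to
\[
\int F\,d\mu_*-\int F\,d\xi=O(n^{-\infty}).
\]
We have $F=\hat\psi$ with $\psi(x)=n^2\check\sigma(n(x+y))$, where $\check\sigma$ is the inverse Fourier transform. Choose a smooth $g$ with compact support in $\{|x|<1\}$ that equals one for $|x|\le1-\epsilon/2$. The part $g\psi$ contributes nothing to the difference, since $\mu_*$ is exact. Every Schwartz seminorm of $(1-g)\psi$ is $O(n^{-\infty})$, uniformly in $y$, and $\mu_*$ has polynomial growth.
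\end{proof}

In particular, edges can be located by a concentration factor of the kind introduced by Gelb and Tadmor, \cite{GT}. Let $\tau\in C_c^\infty(-1,1)$ be even with $\int\tau=1$, and take the vector-valued multiplier $\sigma(\xi)=2\pi i\,\tau(|\xi|)\,(\xi_1,\xi_2)$.

\begin{cor}
Let $f$ be bounded, with compact support in $\Omega$. Let $x\in\Omega$ and let $\nu$ be a unit vector. Suppose that $f(x+y/n)\to f_\pm$ for almost every $y$ with $\pm y\cdot\nu>0$. Then, for this choice of $\sigma$,
\[
A_n^\sigma f(x)\to(f_+-f_-)\,\nu .
\]
\end{cor}
\begin{proof}
Let $\hat g(\xi)=\tau(|\xi|)$. By Theorem \ref{thm:filter},
\[
A_n^\sigma f(x)=\int f(x-y/n)\nabla g(y)\,dy+O(n^{-\infty}).
\]
By dominated convergence and the divergence theorem, the limit is $(f_+-f_-)\nu$ times the integral of $g$ over the line $y\cdot\nu=0$. By the projection slice theorem, that integral is $\int\tau=1$.
\end{proof}

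Thus the limit is zero at points of continuity. At a point of a smooth edge it gives the jump times the unit normal.

\section{Conclusion}
\label{sec:conclusion}

Whether gridding converges on a spiral is not determined by the pitch alone. On the Archimedean spiral, a regular scheme can be consistent only at twice the Nyquist path length or more, even with banded DCFs. The spiral \eqref{eq:phi} has asymptotically the Nyquist length, the least possible for an outward spiral that carries a frame. On it, traditional gridding with explicit nonnegative diagonal DCFs is stable and satisfies the error bound \eqref{eq:error}.

Several questions are left open. Theorem \ref{thm:barrier} does not estimate the size of the error that remains on an Archimedean spiral, and it does not cover bandwidths that grow with $n$. The curve $\cS_*$ is fixed, but the nodes of Algorithm \ref{alg:main} depend on $n$, and we do not know whether a single discrete subset of $\cS_*$ carries a weighted tight frame. Finally, our results are analytical. We have not tested the trajectory numerically or studied its traversal under the gradient constraints of a scanner.

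\end{document}
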